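# FULL STEPS OF A LINESEARCH SQP METHOD NEAR CRITICAL LAGRANGE MULTIPLIERS OF ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study sequential quadratic programming with Armijo linesearch for the $l_1$-penalty function, near a critical Lagrange multiplier of a sufficiently smooth problem with rank-deficient equality constraints. Ultimate acceptance of the true Hessian and of the unit stepsize is known for multipliers critical of order 1, a nonzero constraint Jacobian of corank 1, and a strengthened penalty rule. We allow any order, any positive corank, and the usual penalty rule. We assume that the Lagrange system is 2-regular in some null direction and that the Armijo parameter is below $3/4$. If the Jacobian is nonzero, ultimate acceptance and convergence with ratio $1/2$ hold along almost every starting direction, provided the distance to the solution and the descent tolerance are small enough for that direction. If the Jacobian vanishes and the order is 1, then, under a mild restriction on the backtracking factor, this conclusion is equivalent to an explicit second-order inequality. An example shows that it can fail when the Jacobian vanishes and the order is 2.

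**Key words:** critical Lagrange multiplier; 2-regularity; sequential quadratic programming; exact penalty function; unit stepsize; Maratos effect; extrapolation; expanding interval map.

**AMS subject classifications:** 49M15, 65K05, 90C30, 90C55.

## 1 Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\tag{1.1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$. At a stationary point $\bar x$ with $\operatorname{rank}h'(\bar x)<l$ the Lagrange multiplier is not unique, and Newtonian iterates tend to approach special multipliers, called critical [7, 10], [9, Section 7.1]. Convergence is then typically linear with ratio $1/2$, so doubling the Newton step gives a much better approximation of the solution [5]. A globalized method can exploit this only if it eventually leaves both the Hessian and the step unmodified.

For general equations the question is well understood. Under a 2-regularity assumption, Griewank [4] proved convergence of the Newton method to a singular solution from an asymptotically dense starlike set. Fischer, Izmailov and Solodov [3] showed that linesearch for the residual ultimately accepts the unit stepsize under the same assumption; see [2] for weaker smoothness requirements.

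Sequential quadratic programming (SQP) is usually globalized with a nonsmooth penalty function instead of the residual. The closest result for this setting is due to Izmailov [6, Theorem 3.1], and its constructions were extended to inequality constraints in [8]. That theorem requires criticality of order 1, $\operatorname{rank}h'(\bar x)=l-1$, and a strengthened rule for the penalty parameter. It is vacuous when $h'(\bar x)=0$. Higher orders of criticality, and starting directions in $\ker h'(\bar x)$, are left open in [6, Section 5].

Our standing assumptions are the smoothness used in [6], rank deficiency, 2-regularity in some null direction, and an Armijo parameter $\sigma<3/4$. The penalty parameters need only satisfy the usual lower bound and may be unbounded. The results are as follows.

- If $h'(\bar x)\ne0$, ultimate acceptance holds along almost every starting direction, for any order and corank. The starting point must be close enough to the solution, and the descent tolerance must lie below an explicit bound. Both thresholds depend on the direction.
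- If $h'(\bar x)=0$, the order is 1, and the backtracking factor satisfies $\theta\le2(1-\sigma)$, then acceptance along almost every direction, again for small distance and tolerance, is equivalent to inequality (3.11) below. This inequality holds whenever the Hessian of the Lagrangian is positive semidefinite.
- If $h'(\bar x)=0$ and the order is 2, the method can fail on an open cone of directions that does not depend on the tolerance, even with a positive semidefinite Hessian.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, $l_1$ and $l_\infty$ norms, and $\varphi'(x;\xi)$ for a directional derivative. "Null" and "almost every" refer to Lebesgue measure. A proper algebraic set is the zero set of a nonzero polynomial; such sets are null.

Section 2 describes the algorithm and the assumptions. Section 3 contains the analysis and ends with the main theorem. Section 4 gives examples showing its limits, and Section 5 lists remaining questions.

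## 2 Preliminaries

Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$ and, for $u=(x,\lambda)$, let

$$\Phi(u)=\left(\frac{\partial L}{\partial x}(x,\lambda),\,h(x)\right).\tag{2.1}$$

Fix a solution $\bar u=(\bar x,\bar\lambda)$ of $\Phi(u)=0$, and put

$$A=h'(\bar x),\qquad B=h''(\bar x),\qquad H=\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda),\qquad N=\ker\Phi'(\bar u).$$

Let $P$ and $\Pi$ be the orthogonal projectors onto $(\operatorname{im}A)^\perp$ and $(\operatorname{im}\Phi'(\bar u))^\perp$. The multiplier $\bar\lambda$ is *critical* if

$$Q=\{\xi\in\ker A\mid H\xi\in\operatorname{im}A^\top\}\tag{2.2}$$

is nontrivial, and $\dim Q$ is its *order* of criticality.

Let $\mathcal B(v):N\to(\operatorname{im}\Phi'(\bar u))^\perp$ be the restriction of $\Pi\Phi''(\bar u)[v]$ to $N$. We call $v$ *regular* if $\mathcal B(v)$ is nonsingular, that is, if $\Phi$ is 2-regular at $\bar u$ in the direction $v$. For such $v$ define

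$$\pi(v)=\mathcal B(v)^{-1}\Pi\Phi''(\bar u)[v,v]\in N,\tag{2.3}$$

and let $\pi_x(v)$ be its primal part. The map $\pi$ is rational and homogeneous of degree 1, and $\pi(v)=v$ for regular $v\in N$.

The following assumptions are in force throughout.

**(A1)** The functions $f$ and $h$ are three times differentiable near $\bar x$, their third derivatives at $x$ differ from those at $\bar x$ by $O(\|x-\bar x\|)$, and $\operatorname{rank}A<l$.

**(A2)** Some $v\in N$ is regular.

Set $\varphi_c(x)=f(x)+c\|h(x)\|_1$. For $p=2$, the next algorithm is the model method of [6, Algorithm 2.1]. A practical implementation would modify the Hessian where this one reports failure.

**Algorithm 2.1** Fix $\bar c>0$, $\rho>0$, $p\ge2$ and $\sigma,\theta\in(0,1)$. Given $u^0$, repeat the following for $k=0,1,\ldots$, where $u^k=(x^k,\lambda^k)$.

1. Find $v^k=(\xi^k,\eta^k)$ satisfying
$$\Phi(u^k)+\Phi'(u^k)v^k=0.\tag{2.4}$$
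Report failure if there is none.
2. Pick any
$$c_k\ge\|\lambda^k+\eta^k\|_\infty+\bar c.\tag{2.5}$$
3. Report failure unless
$$\varphi_{c_k}'(x^k;\xi^k)\le-\rho\|\xi^k\|^p.\tag{2.6}$$
4. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\ldots\}$ with
$$\Delta(\alpha):=\varphi_{c_k}(x^k+\alpha\xi^k)-\varphi_{c_k}(x^k)-\sigma\alpha\varphi_{c_k}'(x^k;\xi^k)\le0,\tag{2.7}$$
and put $u^{k+1}=u^k+\alpha_kv^k$.

A *run* is any realization of the algorithm, with arbitrary choices in Step 2. From now on $\bar c>0$, $\sigma\in(0,3/4)$ and $\theta\in(0,1)$ are fixed. The bound $3/4$ cannot be increased [6, Example 3.2].

For $\bar v\neq0$ let

$$K_{\varepsilon,\delta}(\bar v)=\left\{u\;\middle|\;0<\|u-\bar u\|\le\varepsilon,\ \left\|\frac{u-\bar u}{\|u-\bar u\|}-\frac{\bar v}{\|\bar v\|}\right\|\le\delta\right\}.$$

**Definition 2.1** A direction $\bar v\ne0$ is *$\rho$-admissible* if there are $\varepsilon,\delta,C>0$ such that every run with this $\rho$, with $p=2$, and with $u^0\in K_{\varepsilon,\delta}(\bar v)$ has the following properties.

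(i) No failure occurs, each $v^k$ is uniquely determined by $u^k$, and $\|u^k-\bar u\|+\|v^k\|\le C\|u^0-\bar u\|$ for all $k$.

(ii) $\alpha_k=1$ for all large $k$.

(iii) $u^k\to\bar u$, the vectors $(u^k-\bar u)/\|u^k-\bar u\|$ converge to an element of $N$, and

$$\frac{\|u^{k+1}-\bar u\|}{\|u^k-\bar u\|}\to\frac12,\qquad u^k+2v^k-\bar u=O(\|u^k-\bar u\|^2)\quad\text{as }k\to\infty.\tag{2.8}$$

A direction is *admissible* if it is $\rho$-admissible for some $\rho>0$.

Decreasing $\rho$ preserves $\rho$-admissibility. The second relation in (2.8) is what justifies extrapolation.

For comparison, [6, Theorem 3.1] assumes that $Q=\operatorname{span}\{\bar\xi\}$, $\operatorname{rank}A=l-1$ and $PB[\bar\xi,\bar\xi]\ne0$. It uses a particular update of $c_k$ that ensures

$$c_k\ge\frac{4(1-\sigma)\|\lambda^k+\eta^k\|_\infty+\|\lambda^k\|_\infty}{3-4\sigma}+\bar c,\tag{2.9}$$

and it covers the directions $v=(\xi,\eta)$ with $A\xi\ne0$, $PB[\xi,\bar\xi]\ne0$ and $\pi_x(v)\ne0$.

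## 3 Ultimate acceptance of the true Hessian and of the full step

As in [3, 6], we first treat directions close to $N$, and then show that the iterates from other directions arrive there. In all proofs we translate the variables so that $\bar x=0$. For $u=(x,\lambda)$ we write

$$e=u-\bar u=e_1+e_2,\qquad e_1\in N^\perp,\quad e_2\in N,\qquad t=\|e\|.$$

### 3.1 Consequences of 2-regularity and estimates for one step

Define

$$N_0=\{v=(\xi,\eta)\in N\mid v\text{ is regular},\ PB[\xi,\xi]\ne0\},\qquad V=\{v\mid v\text{ is regular},\ \pi(v)\in N_0\}.$$

The first lemma shows that the condition $PB[\xi,\xi]\ne0$ holds generically, whatever the order of criticality.

**Lemma 3.1** *We have $\dim Q\ge l-\operatorname{rank}A$. The set $N_0$ is open and dense in $N$, and the complement of $V$ lies in a proper algebraic set. If $Q=\operatorname{span}\{\bar\xi\}$, then $\operatorname{rank}A=l-1$, $PB[\bar\xi,\bar\xi]\ne0$, and $(\xi,\eta)$ is regular if and only if $PB[\xi,\bar\xi]\ne0$.*

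**Proof.** Since $\Phi'(\bar u)$ is symmetric, $\mathcal B(v)$ maps $N$ into $N$. The space

$$N=\{(\xi,\eta)\mid H\xi+A^\top\eta=0,\ A\xi=0\}$$

projects onto $Q$ and contains $\{0\}\times\ker A^\top$. For $v=(\xi,\eta)$, $\hat\eta\in\ker A^\top$ and $(\xi',\eta')\in N$, differentiation of (2.1) gives

$$\langle\mathcal B(v)(0,\hat\eta),(\xi',\eta')\rangle=\langle\hat\eta,B[\xi,\xi']\rangle.\tag{3.1}$$

Take a regular $v\in N$. By (3.1), the functional $\langle\hat\eta,B[\xi,\cdot]\rangle$ is nonzero on $Q$ for every nonzero $\hat\eta\in\ker A^\top$. This proves the dimension bound. Since $\xi\in Q$, it also shows that the symmetric bilinear map $PB$ is nonzero on $Q\times Q$. By polarization, its quadratic map is nonzero on $Q$.

Thus both factors of the polynomial $R(v)=\det\mathcal B(v)\,\|PB[\xi,\xi]\|^2$ are nonzero polynomials on $N$. Hence $N_0=\{v\in N\mid R(v)\ne0\}$ is open and dense in $N$. The rational function $R\circ\pi$ equals $R$ on $N_0$, so it is not identically zero. This gives the claim about $V$.

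If $Q=\operatorname{span}\{\bar\xi\}$, the dimension bound forces $\ker A^\top=\operatorname{span}\{\hat\eta\}$, and $N$ has a basis $(\bar\xi,\bar\eta)$, $(0,\hat\eta)$. By (3.1), the symmetric form $\langle\mathcal B(v)\cdot,\cdot\rangle$ has determinant $-\langle\hat\eta,B[\xi,\bar\xi]\rangle^2$ in this basis. The remaining claims follow. ∎

The last computation also shows that the hypotheses of [6, Theorem 3.1] imply (A2).

The next expansion is known [4], [3, Lemma 1]. We include its short proof, which does not use the symmetry of $\Phi'$.

**Lemma 3.2** *Let $\bar v$ be regular. For small $\varepsilon,\delta>0$ and all $u\in K_{\varepsilon,\delta}(\bar v)$, the matrix $\Phi'(u)$ is nonsingular, and the Newton step $v=-\Phi'(u)^{-1}\Phi(u)$ satisfies, uniformly in $u$,*

$$e+v=\tfrac12\pi(e)+O(t^2),\qquad\pi(e)=e+O(\|e_1\|).\tag{3.2}$$

**Proof.** Put $J=\Phi'(\bar u)$ and $d=e+v=d_1+d_2$, with $d_1\in N^\perp$ and $d_2\in N$. The Newton equation reads

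$$\big(J+\Phi''(\bar u)[e]+O(t^2)\big)d=\tfrac12\Phi''(\bar u)[e,e]+O(t^3).$$

Applying $I-\Pi$ and $\Pi/t$ gives

$$\begin{aligned}(J+O(t))d_1+O(t)d_2&=O(t^2),\\ O(1)d_1+(\mathcal B(e/t)+O(t))d_2&=\tfrac12\mathcal B(e/t)\pi(e)+O(t^2).\end{aligned}$$

The matrix of this system is an $O(t)$ perturbation of a block triangular matrix with uniformly bounded inverse. So $d$ is unique and $d=O(t)$. The first equation now gives $d_1=O(t^2)$, and the second gives $d_2=\frac12\pi(e)+O(t^2)$.

Finally, $\mathcal B(e)(\pi(e)-e_2)=\Pi\Phi''(\bar u)[e,e_1]$ and $\mathcal B(e)^{-1}=O(1/t)$. This proves the second relation in (3.2). ∎

We shall use the penalty function in the form

$$\varphi_c(x)=L(x,\bar\lambda)+\nu_c(h(x)),\qquad\nu_c(y)=c\|y\|_1-\langle\bar\lambda,y\rangle.\tag{3.3}$$

The function $\nu_c$ is sublinear. Keeping its two terms together is what makes (2.9) unnecessary.

**Lemma 3.3** *In the setting of Lemma 3.2, let $v=(\xi,\eta)$, let $t$ be small, and let $c\ge\|\lambda+\eta\|_\infty+\bar c$. With $\kappa=\bar c/(\bar c+2\|\bar\lambda\|_\infty)$,*

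$$\max\{\kappa c,\ \bar c-O(t)\}\,\|y\|_1\le\nu_c(y)\le2c\|y\|_1\quad\text{for all }y.\tag{3.4}$$

*Moreover, uniformly in $c$ and in $\alpha\in(0,1]$,*

$$\varphi_c'(x;\xi)=\langle Hx,\xi\rangle-\nu_c(h(x))+O(t^3),\tag{3.5}$$

$$\frac{\Delta(\alpha)}\alpha\le(1-\sigma)\big(\langle Hx,\xi\rangle-\nu_c(h(x))\big)+\frac\alpha2\big(\langle H\xi,\xi\rangle+\nu_c(B[\xi,\xi])\big)+O(ct^3).\tag{3.6}$$

**Proof.** Since $v=O(t)$, we have $c-\|\bar\lambda\|_\infty\ge\bar c-O(t)\ge\bar c/2$. This yields (3.4). In particular, $\nu_c$ is Lipschitz with constant $2c$ in the $l_1$ norm.

Using $h(x)+h'(x)\xi=0$ and $\frac{\partial L}{\partial x}(x,\bar\lambda)=Hx+O(t^2)$, we get

$$\begin{aligned}h(x+\alpha\xi)&=(1-\alpha)h(x)+\tfrac12\alpha^2B[\xi,\xi]+O(\alpha^2t^3),\\ L(x+\alpha\xi,\bar\lambda)-L(x,\bar\lambda)&=\alpha\langle Hx,\xi\rangle+\tfrac12\alpha^2\langle H\xi,\xi\rangle+O(\alpha t^3).\end{aligned}$$

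Substituting into (3.3) and letting $\alpha\to0$ gives (3.5). By sublinearity,

$$\nu_c(h(x+\alpha\xi))\le(1-\alpha)\nu_c(h(x))+\tfrac12\alpha^2\nu_c(B[\xi,\xi])+O(c\alpha^2t^3).$$

Since $c\ge\bar c$, (3.6) follows. ∎

### 3.2 Starting directions near the null space

For $v=(\xi,\eta)\in N_0$ put

$$\bar\rho(v)=\frac{2\bar c\,\|PB[\xi,\xi]\|}{\|\xi\|^2}>0.$$

The contraction of two ratios in the next proof follows the pattern of [3] and [6, Lemmas 3.6 and 3.7].

**Proposition 3.1** *Every $\bar v\in N_0$ is $\rho$-admissible for all $\rho\in(0,\bar\rho(\bar v))$.*

**Proof.** Let $\bar v=(\bar\xi,\bar\eta)$ have norm 1, and put $b=\frac12B[\bar\xi,\bar\xi]$. Then $Pb\neq0$ and $\langle H\bar\xi,\bar\xi\rangle=-\langle\bar\eta,A\bar\xi\rangle=0$. We first study one iteration from $u\in K_{\omega,\omega}(\bar v)$, for small $\omega>0$. All constants are independent of $\omega$, $u$ and $c$.

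*Step 1: the descent test.* Since $\|e_1\|\le\omega t$, (3.2) gives

$$x=t(\bar\xi+O(\omega)),\qquad \xi=-\tfrac t2(\bar\xi+O(\omega)).$$

Hence $\langle Hx,\xi\rangle$ and $\langle H\xi,\xi\rangle$ are $O(\omega t^2)$. With $a=Ax/t^2$ we also have

$$h(x)=t^2(a+b+O(\omega)),\qquad\tfrac12B[\xi,\xi]=t^2(b/4+O(\omega)).$$

As $Pa=0$, we have $\|a+b\|_1\ge\|Pb\|$. By (3.4) and (3.5),

$$\varphi_c'(x;\xi)\le-t^2(\bar c\|Pb\|-O(\omega)),\qquad\|\xi\|^2=t^2(\|\bar\xi\|^2/4+O(\omega)).$$

Since $\rho<\bar\rho(\bar v)=4\bar c\|Pb\|/\|\bar\xi\|^2$, test (2.6) with $p=2$ is passed for small $\omega$.

*Step 2: the linesearch.* From (3.6),

$$\frac{\Delta(\alpha)}{\alpha t^2}\le-(1-\sigma)\nu_c(a+b)+\frac\alpha4\nu_c(b)+O(c\omega).\tag{3.7}$$

The right-hand side is at most $c\,\big(-(1-\sigma)\kappa\|Pb\|+\alpha\|b\|_1/2+O(\omega)\big)$. For small $\omega$ it is therefore negative whenever $\alpha\le\hat\alpha:=(1-\sigma)\kappa\|Pb\|/\|b\|_1$. So the accepted stepsize lies in $[\theta\hat\alpha,1]$.

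Using $\nu_c(a+b)\ge\nu_c(b)-2c\|a\|_1$ in (3.7), we also get

$$\Delta(1)\le ct^2\big(-(3/4-\sigma)\kappa\|b\|_1+2\|a\|_1+O(\omega)\big).$$

For small $\omega$, the full step is thus accepted whenever $\|a\|_1\le\hat a:=(3/4-\sigma)\kappa\|b\|_1/4$.

*Step 3: the next iterate.* Mark quantities at $u+\alpha v$ with a plus sign, and put $r=\|e_1\|/t\le\omega$. By (3.2) and $\pi(e)\in N$,

$$e^+=(1-\alpha/2)e+O(t(r+t)),\qquad e_1^+=(1-\alpha)e_1+O(t^2).$$

In particular, $t^+=(1-\alpha/2)t(1+O(\omega))$. Expanding $h(x)+h'(x)\xi=0$ gives

$$A(x+\xi)=-\tfrac12B[x,x+2\xi]+O(t^3)=O(\omega t^2),$$

and so $Ax^+=(1-\alpha)Ax+O(\omega t^2)$.

Each of the functions $1-\alpha/2$, $(1-\alpha)/(1-\alpha/2)$ and $(1-\alpha)/(1-\alpha/2)^2$ has maximum less than 1 on $[\theta\hat\alpha,1]$. Hence there are $q\in(0,1)$ and $M>0$ such that, for all small $\omega$,

$$\begin{gathered}t/3\le t^+\le qt,\qquad r^+\le qr+Mt,\\ \|a^+\|_1\le q\|a\|_1+M\omega,\qquad\|e^+/t^+-e/t\|\le M(r+t).\end{gathered}\tag{3.8}$$

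Fix $\omega$ so small that, in addition, $M\omega/(1-q)<\hat a$.

*Step 4: the whole run.* Let $u^0\in K_{\varepsilon,\delta}(\bar v)$ with $\varepsilon,\delta\le\omega$. If $u^0,\ldots,u^k\in K_{\omega,\omega}(\bar v)$, then (3.8) gives

$$\sum_{j=0}^kt_j\le\frac\varepsilon{1-q},\qquad\sum_{j=0}^kr_j\le\frac\delta{1-q}+\frac{M\varepsilon}{(1-q)^2},$$

$$\left\|\frac{e^{k+1}}{t_{k+1}}-\bar v\right\|\le\delta+M\sum_{j=0}^k(r_j+t_j).$$

For small $\varepsilon$ and $\delta$, the last bound is at most $\omega$, independently of $k$. By induction the run stays in $K_{\omega,\omega}(\bar v)$, and property (i) holds.

The same estimates show that $t_k\to0$, that $r_k\to0$, and that $e^k/t_k$ converges. Its limit lies in $N$ because $r_k\to0$.

By (3.8), $\limsup\|a^k\|_1\le M\omega/(1-q)<\hat a$. Step 2 then gives (ii). After a full step, $e_1^{k+1}=O(t_k^2)=O(t_{k+1}^2)$. So for large $k$, (3.2) gives $v^k=-e^k/2+O(t_k^2)$, which proves (2.8). ∎

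### 3.3 Other starting directions: nonzero constraint Jacobian

The following is the argument of [6, Lemma 3.8], now available for every order of criticality.

**Lemma 3.4** *Every $\bar v=(\bar\xi,\bar\eta)\in V$ with $A\bar\xi\ne0$ is $\rho$-admissible for all $\rho\in(0,\bar\rho(\pi(\bar v)))$.*

**Proof.** Let $\|\bar v\|=1$ and $u^0\in K_{\omega,\omega}(\bar v)$, with $\omega$ small. Then $v^0=O(t)$ and $\|h(x^0)\|_1\ge\gamma t$, where $\gamma=\|A\bar\xi\|_1/2$. By Lemma 3.3,

$$\varphi_c'(x^0;\xi^0)\le-\kappa\bar c\gamma t+O(t^2),\qquad\Delta(1)\le c\big(-(1-\sigma)\kappa\gamma t+O(t^2)\big).$$

So (2.6) holds and $\alpha_0=1$. By (3.2), $u^1-\bar u=t(\pi(\bar v)/2+O(\omega))$. For small $\omega$, the point $u^1$ therefore lies in the set $K_{\varepsilon,\delta}(\pi(\bar v))$ supplied by Proposition 3.1. ∎

### 3.4 Other starting directions: vanishing constraint Jacobian

Now let $A=0$. The first full step may then be rejected on an open cone [6, Example 3.3], so we must follow the damped iterations. We do this after rescaling.

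Here $Q=\ker H$ and $N=Q\times\mathbb R^l$. In this subsection $x$ denotes the primal part of a rescaled vector $e$. For regular $e$, the dual component of the equation defining $\pi(e)$ is

$$B[x,\pi_x(e)]=B[x,x].\tag{3.9}$$

Put $\ell(x)=\frac12\langle Hx,x\rangle$ and $\hat h(x)=\frac12B[x,x]$. For $\mu\ge0$, which will stand for $1/c$, define

$$n_\mu(y)=\|y\|_1-\mu\langle\bar\lambda,y\rangle,\qquad\psi_\mu(x)=\mu\ell(x)+n_\mu(\hat h(x)),\qquad D(x,\mu)=2\mu\ell(x)+n_\mu(\hat h(x)),$$

$$G(e,\alpha,\mu)=\psi_\mu\big((1-\alpha)x+\tfrac\alpha2\pi_x(e)\big)-\psi_\mu(x)+\sigma\alpha D(x,\mu).$$

**Lemma 3.5** *Let $A=0$, let $e$ be regular, and let $u_j=(x_j,\lambda_j)=\bar u+t_j(e+o(1))$ with $t_j\to0+$. For large $j$ the Newton step $(\xi_j,\eta_j)$ at $u_j$ is unique and equals $t_j(\frac12\pi(e)-e+o(1))$. If $c_j$ satisfies (2.5) at $u_j$ and $\mu_j=1/c_j$, then*

$$\limsup\mu_j\le\bar\mu:=1/(\|\bar\lambda\|_\infty+\bar c),$$

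*and for each $\alpha\in(0,1]$,*

$$\frac{\varphi_{c_j}'(x_j;\xi_j)}{c_jt_j^2}=-D(x,\mu_j)+o(1),\qquad\frac{\Delta(\alpha)}{c_jt_j^2}=G(e,\alpha,\mu_j)+o(1).\tag{3.10}$$

**Proof.** The claims about the step and about $\mu_j$ follow from Lemma 3.2. The first relation in (3.10) follows from (3.5) and $H\pi_x(e)=0$. For the second, note that by (3.3),

$$\varphi_{c_j}(t_jx')=f(0)+c_jt_j^2\big(\psi_{\mu_j}(x')+o(1)\big)$$

uniformly for bounded $x'$. ∎

For the rest of this subsection assume that $\dim Q=1$, so that $l=1$ by Lemma 3.1. Assume also that $\theta\le2(1-\sigma)$, and that

$$2\langle Hx,x\rangle+(|\bar\lambda|+\bar c)\,|B[x,x]|-\bar\lambda B[x,x]\ge0\quad\text{for all }x\in\mathbb R^n.\tag{3.11}$$

Condition (3.11) says exactly that $D(\cdot,\bar\mu)\ge0$.

Replacing $(h,\lambda)$ by $(-h,-\lambda)$ changes neither the primal iterates nor the tests. By Lemma 3.1, we may therefore choose $\bar\xi\in Q$ with $B[\bar\xi,\bar\xi]=1$. Write

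$$x=y\bar\xi+z,\qquad y=B[x,\bar\xi],\qquad B[z,\bar\xi]=0.$$

Then $\hat h(x)=(y^2+B[z,z])/2$, and $e$ is regular if and only if $y\ne0$.

For $y\ne0$ put $s=\hat h(x)/y^2$. By (3.9), $\frac12\pi_x(e)=sy\bar\xi$. A rescaled step with stepsize $\alpha$ thus takes $x$ to

$$F_\alpha(x)=(1-\alpha+\alpha s)y\bar\xi+(1-\alpha)z,\qquad\text{with}\quad\hat h(F_\alpha(x))=\big(1-\alpha+\tfrac12\alpha^2s\big)\hat h(x).\tag{3.12}$$

Also $\ell(F_\alpha(x))=(1-\alpha)^2\ell(x)$. Hence $G$ depends on $e$ only through $x$, and

$$G(x,\alpha,\mu)=\alpha\big(\alpha-2(1-\sigma)\big)\mu\ell(x)+n_\mu(\hat h(F_\alpha(x)))-(1-\sigma\alpha)n_\mu(\hat h(x)).\tag{3.13}$$

By sublinearity of $n_\mu$,

$$G(x,\alpha,\mu)\le-\alpha(1-\sigma)D(x,\mu)+\alpha^2\big(\mu\ell(x)+n_\mu(s\hat h(x)/2)\big).\tag{3.14}$$

Let $Z$ be the set of $x$ at which one of $y$, $\hat h(x)$ and $D(x,\bar\mu)$ vanishes. It is covered by the zero sets of $y$, of $\hat h$, and of the two quadratic forms obtained from (3.11) by replacing $|B[x,x]|$ with $\pm B[x,x]$. None of these polynomials vanishes at $\bar\xi$, so $Z$ is null. For $x\notin Z$, the affine function $D(x,\cdot)$ is positive at $0$ and at $\bar\mu$, hence on all of $[0,\bar\mu]$.

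Call $\alpha$ *safe* at $x$ if $G(x,\alpha,\mu)<0$ for all $\mu\in[0,\bar\mu]$. By (3.14), all small $\alpha>0$ are safe at any given $x\notin Z$.

A *damped path* is an infinite sequence of points $\hat x^k\notin Z$ such that

$$\hat x^{k+1}=F_{\alpha_k}(\hat x^k),\qquad\alpha_k\in\{\theta,\theta^2,\ldots\},$$

and none of $1,\theta,\ldots,\alpha_k/\theta$ is safe at $\hat x^k$. This notion does not involve the choice of penalty parameters.

We shall show that almost no point starts a damped path. The key is the next lemma. Its proof uses the classical bounded distortion and density point argument of one-dimensional dynamics; see, e.g., [1].

**Lemma 3.6** *Let $\Lambda>1$ and $\tau_i=\theta^i/(2-\theta^i)$ for $i\ge0$. For $i\ge1$ put*

$$\beta_i=\frac{\theta^i}{1-\theta^i},\qquad T_i(w)=\Big(1+\frac{\beta_i}2\Big)w-\frac{\beta_i}{2w}.$$

*Let $E_1=\{w\mid\tau_1<|w|<1\}$ and $E_i=\{w\mid\tau_i<|w|<\tau_{i-1}/\Lambda\}$ for $i\ge2$. Define $T=T_i$ on $E_i$. Then the set $\Sigma$ of points whose $T$-orbit stays in $\bigcup_iE_i$ forever is null.*

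**Proof.** The set $\Sigma$ is a countable intersection of open sets, and $T(\Sigma)\subset\Sigma$. If $0<|w|\le2\tau_{i-1}$, then $|w|\le2$ and $\beta_i\ge\theta\tau_{i-1}\ge\theta|w|/2$. Since $T_i'(w)=1+\beta_i/2+\beta_i/(2w^2)$, for such $w$ we have

$$T_i'(w)\ge1+\frac\theta8=:\frac1q,\qquad|w|\,T_i'(w)\ge\frac\theta4,\qquad|T_i''(w)|\le\frac{2T_i'(w)}{|w|}\le\frac8\theta T_i'(w)^2.\tag{3.15}$$

*The closure $\overline\Sigma$ contains no interval.* It misses the gaps $\{\tau_i/\Lambda<|w|<\tau_i\}$, $i\ge1$, which separate the sets $E_i$ and accumulate at $0$. So a nondegenerate interval in $\overline\Sigma$ would lie in the closure of one component of a single $E_i$. Its image under $T_i$ would be an interval in $\overline\Sigma$ at least $1/q$ times longer. Repeating this contradicts $\overline\Sigma\subset[-1,1]$.

Choose $r>0$ with $4r/\theta<\min\{\ln2,\ln\Lambda\}$, and put $I(w)=[w-r,w+r]$. The measure of $I(w)\setminus\overline\Sigma$ is positive and continuous in $w$. It is therefore at least some $\gamma>0$ for all $w\in[-1,1]$.

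*Inverse branches.* Let $w\in\Sigma\cap E_i$. The map $T_i$ is an increasing bijection from the open half-line containing $w$ onto $\mathbb R$. Let $g$ be its inverse. Wherever $|g|\le2\tau_{i-1}$, (3.15) gives

$$0<g'\le q,\qquad|(\ln|g|)'|\le4/\theta,\qquad|(\ln g')'|\le8/\theta.$$

We have $g(T(w))=w$ and $|w|<\tau_{i-1}$. The middle bound and the choice of $r$ then show that $|g|$ cannot reach $2\tau_{i-1}$ on $I(T(w))$. Hence all three bounds hold on this interval, and there $|\ln(g/w)|<\ln\Lambda$. In particular, $g(I(T(w)))\subset I(w)$.

The moduli of points from different sets $E_j$ differ by a factor greater than $\Lambda$. So if $a\in I(T(w))$ and $g(a)\in\Sigma$, then $g(a)\in E_i$, and consequently $a=T(g(a))\in\Sigma$.

*Density.* Fix $w\in\Sigma$, let $w_k=T^k(w)$, and let $g_k$ be the inverse branch associated with $w_k$. Put $\Gamma_k=g_0\circ\cdots\circ g_{k-1}$ on $I(w_k)$. The interval $J_k=\Gamma_k(I(w_k))$ contains $w$ and has length at most $2rq^k$. Applying the previous paragraph $k$ times gives

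$$\Gamma_k(I(w_k)\setminus\Sigma)\subset J_k\setminus\Sigma.$$

The oscillation of $\ln\Gamma_k'$ on $I(w_k)$ is at most $\frac8\theta\sum_{j\ge0}2rq^j=:C_0$. Hence $J_k\setminus\Sigma$ occupies at least the fraction $\gamma\exp(-C_0)/(2r)$ of $J_k$, for every $k$. Thus no point of $\Sigma$ is a density point of $\Sigma$, and the Lebesgue density theorem completes the proof. ∎

**Lemma 3.7** *The initial points of damped paths form a null set.*

**Proof.** *A damped path cannot meet $\{\hat h>0\}$.* Suppose one does. Every tail of a damped path is a damped path, so we may assume $\hat h(\hat x^0)>0$. Write $\hat x^0=y_0(\bar\xi+\tilde z)$ with $B[\tilde z,\bar\xi]=0$, and consider the segment

$$S=\{\bar\xi+\zeta\tilde z\mid0\le\zeta\le1\}.$$

On $S$, the function $\hat h=s$ is affine in $\zeta^2$ and positive at both ends. So $s\ge s_*>0$ on $S$. Then $D(\cdot,\mu)$ is also affine in $\zeta^2$ and positive at both ends, so $D$ has a positive lower bound on $S\times[0,\bar\mu]$. By (3.14) and homogeneity, there is $\alpha_*\in(0,1]$ such that every $\alpha\in(0,\alpha_*]$ is safe at all nonzero multiples of points of $S$.

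By (3.12) and induction, $\hat x^k=y_k(\bar\xi+\zeta_k\tilde z)$ with $\zeta_k\in[0,1]$ and $\alpha_k\ge\theta\alpha_*$, where

$$\zeta_{k+1}=\frac{1-\alpha_k}{1-\alpha_k+\alpha_ks_k}\,\zeta_k\le\frac{\zeta_k}{1+\theta\alpha_*s_*}.$$

Thus $\zeta_k\to0$. But (3.14) gives $G(\bar\xi,1,\mu)\le(\sigma-3/4)\,n_\mu(1/2)<0$ for $\mu\in[0,\bar\mu]$. By continuity and homogeneity, the stepsize 1 is safe at $\hat x^k$ for large $k$. This is a contradiction.

*Safe steps in $\{\hat h<0\}$.* Let $x\notin Z$ with $\hat h(x)<0$. Then $w=y/\sqrt{-B[z,z]}$ satisfies $0<|w|<1$, and $s=(w^2-1)/(2w^2)$. Let $\alpha=\theta^i$ with $i\ge1$. By (3.12), the map $F_\alpha$ changes $w$ into $T_i(w)$, and

$$\frac{\hat h(F_\alpha(x))}{|\hat h(x)|}=\Big(1-\frac\alpha2\Big)^2\Big(\frac{\tau_i^2}{w^2}-1\Big).\tag{3.16}$$

We claim that the first term in (3.13) is at most $(1-\sigma)\alpha\,n_\mu(\hat h(x))$ for $\mu\in[0,\bar\mu]$. If $\ell(x)\ge0$, the term is nonpositive, because $\alpha\le\theta\le2(1-\sigma)$. If $\ell(x)<0$, the claim follows from $2\mu|\ell(x)|\le n_\mu(\hat h(x))$, which is the inequality $D(x,\mu)\ge0$. Consequently,

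$$G(x,\alpha,\mu)\le n_\mu(\hat h(F_\alpha(x)))-(1-\alpha)n_\mu(\hat h(x)).$$

If $\hat h(F_\alpha(x))\le0$, the right-hand side equals $\frac12\alpha^2s\,n_\mu(\hat h(x))<0$. Since $\bar c\bar\mu|\cdot|\le n_\mu\le2|\cdot|$, it is also negative if

$$0<\hat h(F_\alpha(x))\le\chi|\hat h(x)|,\qquad\chi:=(1-\theta)\bar c\bar\mu/4.$$

Put $\Lambda=\sqrt{1+\chi}$. By (3.16), $\theta^i$ is safe at $x$ whenever $i\ge1$ and $|w|\ge\tau_i/\Lambda$.

*Conclusion.* Consider a point of a damped path at which the stepsize is $\theta^i$. Both this point and the next lie in $\{\hat h<0\}$, so (3.16) gives $\tau_i<|w|<1$. If $i\ge2$, then $\theta^{i-1}$ is not safe, so $|w|<\tau_{i-1}/\Lambda$. Thus $w\in E_i$, and the next value of $w$ is $T(w)$. The initial value of $w$ therefore belongs to $\Sigma$. By Lemma 3.6, for each $z$ this confines $y$ to a null set. Fubini's theorem finishes the proof. ∎

**Proposition 3.2** *Let $A=0$, $\dim Q=1$ and $\theta\le2(1-\sigma)$, and let (3.11) hold. Then, for almost every $x\in\mathbb R^n$, all directions $(x,\eta)$ with $\eta\in\mathbb R$ are admissible.*

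**Proof.** For $\alpha\in(0,1)$ the Jacobian determinant of $F_\alpha$ is

$$(1-\alpha)^{n-1}\Big(1-\frac\alpha2-\frac{\alpha B[z,z]}{2y^2}\Big).$$

It is nonzero on an open set of full measure, so preimages of null sets under $F_\alpha$ are null. Hence the points sent into $Z$ by some finite, possibly empty, composition of the maps $F_{\theta^i}$, $i\ge1$, form a null set. Take $x$ outside this set and outside the null set of Lemma 3.7. Let $\hat e^0=(x,\eta)$.

Suppose $\hat e^0$ is not admissible. Then for each $j$ there is a run with $p=2$ and $\rho=1/j$, started in $K_{1/j,1/j}(\hat e^0)$, that violates one of (i)–(iii) with $C=1+j$. The starting points have the form $\bar u+t_j(\hat e^0+o(1))$ with $t_j\to0+$.

Assume inductively that, along a subsequence, these runs reach iteration $k$ at points $\bar u+t_j(\hat e^k+o(1))$, where the primal part $\hat x^k$ of $\hat e^k$ is not in $Z$. Then $\hat e^k$ is regular and Lemma 3.5 applies. For large $j$ the Newton step is unique and is $O(t_j)$. Test (2.6) is passed, because $D(\hat x^k,\cdot)>0$ on $[0,\bar\mu]$, $c\ge\bar c$, and $\rho=1/j\to0$.

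By (3.10), each stepsize that is safe at $\hat x^k$ satisfies (2.7) for large $j$. Some $\theta^i$ is safe, so the accepted stepsizes take finitely many values. Pass to a subsequence on which they equal a constant $\alpha_k$. No larger trial stepsize is safe. The next iterates are $\bar u+t_j(\hat e^{k+1}+o(1))$, where

$$\hat e^{k+1}=(1-\alpha_k)\hat e^k+\tfrac12\alpha_k\pi(\hat e^k),\qquad\hat x^{k+1}=F_{\alpha_k}(\hat x^k).$$

If $\alpha_k<1$, then $\hat x^{k+1}\notin Z$ by the choice of $x$, and the induction continues.

It cannot continue forever, since $x$ does not start a damped path. So $\alpha_k=1$ for some $k$. Then $\hat e^{k+1}=\frac12\pi(\hat e^k)\in N$, and its primal part $s_ky_k\bar\xi$ is nonzero. By Lemma 3.1, $\hat e^{k+1}\in N_0$.

For large $j$ in the final subsequence, Proposition 3.1 therefore applies to the run from iteration $k+1$ on. The finitely many earlier errors and steps are $O(t_j)$. These runs thus satisfy (i)–(iii) with a constant $C$ independent of $j$, a contradiction. ∎

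### 3.5 Main result

The *lower density* of a set $U$ at $\bar u$ is the lower limit, as $\varepsilon\to0$, of the fraction of the ball of radius $\varepsilon$ around $\bar u$ that $U$ occupies. Density 1 means that $U$ is asymptotically dense.

**Theorem 3.1** *Let (A1) and (A2) hold, and let $\bar c>0$, $\sigma\in(0,3/4)$ and $\theta\in(0,1)$.*

*(a) The set $N_0$ is open and dense in $N$, and each $v\in N_0$ is $\rho$-admissible for $0<\rho<\bar\rho(v)$.*

*(b) Let $h'(\bar x)\ne0$. Then each $v=(\xi,\eta)\in V$ with $h'(\bar x)\xi\ne0$ is $\rho$-admissible for $0<\rho<\bar\rho(\pi(v))$. All other directions lie in a proper algebraic set. If $PB[\xi,\xi]\ne0$ for all $\xi\in Q\setminus\{0\}$, then any positive*

$$\rho<2\bar c\min\{\|PB[\xi,\xi]\|\mid\xi\in Q,\ \|\xi\|=1\}$$

*serves for all these directions at once.*

*(c) Let $h'(\bar x)=0$, $\dim Q=1$ and $\theta\le2(1-\sigma)$. Then almost every direction is admissible if and only if (3.11) holds.*

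*(d) Suppose almost every direction is admissible, as in (b), or as in (c) under (3.11). Then for each $\rho>0$ and $p\ge2$ there is a set $U$, starlike with respect to $\bar u$, such that every run started in $U\setminus\{\bar u\}$ avoids failure and satisfies (ii) and (iii). Its size is as follows.*

- *For $p=2$, the lower density of $U$ tends to 1 as $\rho\to0$. It equals 1 if the given $\rho$ serves for almost every direction.*
- *For $p>2$, the density of $U$ is 1 for every $\rho>0$.*

**Proof.** Parts (a) and (b) follow from Lemma 3.1, Proposition 3.1 and Lemma 3.4.

Sufficiency in (c) is Proposition 3.2. If (3.11) fails, then $D(x,\bar\mu)<0$ on a nonempty open cone of regular directions. Along any of them, choose $c_0$ with equality in (2.5). Then $1/c_0\to\bar\mu$ as $u^0\to\bar u$, and (3.10) gives $\varphi_{c_0}'(x^0;\xi^0)>0$. So none of these directions is admissible.

For (d), let $S_\rho$ be the set of $\rho$-admissible unit vectors. It is open in the unit sphere and grows as $\rho$ decreases. By hypothesis, its normalized surface measure tends to 1 as $\rho\to0$.

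For $p=2$, let $U$ consist of $\bar u$ and the interiors of the sets $K_{\varepsilon,\delta}(v)$, $v\in S_\rho$, from Definition 2.1. The directions in any compact subset of $S_\rho$ are covered by finitely many of these cones. Hence the lower density of $U$ is at least the normalized measure of $S_\rho$.

For $p>2$, let $v$ be $\rho'$-admissible, and reduce $\varepsilon$ so that $\rho(C\varepsilon)^{p-2}\le\rho'$. By (i), the test with parameters $(\rho',2)$ implies the test with $(\rho,p)$ at every iteration of a run from $K_{\varepsilon,\delta}(v)$. The two versions of the algorithm therefore have the same runs there. Now take the union over all admissible $v$, as before. ∎

Part (b) contains [6, Theorem 3.1]. Indeed, (2.9) implies (2.5). For $\dim Q=1$, Lemma 3.1 shows that the directions in (b) are exactly those covered in [6], and that one $\rho$ serves for all of them.

In (c), the restriction $\theta\le2(1-\sigma)$ is automatic if $\sigma\le1/2$ or $\theta\le1/2$. The last two terms in (3.11) add up to at least $\bar c\,|B[x,x]|$. Hence (3.11) holds for every $\bar c$ if $H$ is positive semidefinite. More generally, it holds if $\frac{\partial^2L}{\partial x^2}(\bar x,\tilde\lambda)$ is positive semidefinite for some $\tilde\lambda$ and $\bar c\ge2|\tilde\lambda-\bar\lambda|$. In particular, (c) applies to [6, Example 3.3]: along almost every direction, the rejection of the full step exhibited there lasts only finitely many iterations.

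Part (b) extends to inequality constraints by reduction to the active ones, as suggested in [6, Section 5]; see also [8]. Suppose that in (1.1) the constraints with indices in a set $I$ read $h_i(x)\le0$. Modify the algorithm as follows.

- In $\varphi_c$, replace $|h_i|$ by $\max\{h_i,0\}$ for $i\in I$.
- Let $v^k$ be a shortest vector for which $(\xi^k,\lambda^k+\eta^k)$ is a Karush–Kuhn–Tucker (KKT) point of the SQP subproblem with the true Hessian.
- In addition to (2.5), require $c_k\le\bar C$, for a fixed $\bar C>\|\bar\lambda\|_\infty+\bar c$.

**Corollary 3.1** *Let $f$ and $h$ be as smooth as in (A1), and let $\bar u$ be a KKT point satisfying strict complementarity. Let $\tilde h$ consist of the equality constraints and the active inequality constraints. Suppose that the problem of minimizing $f$ subject to $\tilde h(x)=0$ satisfies (A1) and (A2), and that $\tilde h'(\bar x)\ne0$. Then all directions outside a proper algebraic set are admissible for the modified algorithm.*

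**Proof.** Let $I_0$ index the inactive constraints, and put

$$\tilde\Phi(u)=\Big(\frac{\partial L}{\partial x}(x,\lambda),\ \tilde h(x),\ \lambda_{I_0}\Big).$$

Let $\Phi$, $N$ and $N_0$ refer to the reduced equality-constrained problem, with all derivatives taken at the solution. Then $\ker\tilde\Phi'=N\times\{0\}$ and $\tilde\Phi''[(v,0),(v',0)]=(\Phi''[v,v'],0)$. Also, $(d,0)\in\operatorname{im}\tilde\Phi'$ if and only if $d\in\operatorname{im}\Phi'$. So the elements of $N_0\times\{0\}$ are regular for $\tilde\Phi$. The rational-function argument of Lemma 3.1 then shows that the complement of the corresponding set $V$ lies in a proper algebraic set.

Lemma 3.2 applies to $\tilde\Phi$. By strict complementarity, for $u$ near $\bar u$ and small $v$, the pair $(\xi,\lambda+\eta)$ is a KKT point of the subproblem if and only if $v$ solves the Newton equation for $\tilde\Phi$. On the sets of Lemma 3.2, the algorithm therefore takes this Newton step.

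Near $\bar x$, (3.3) holds with $\tilde h$ in place of $h$, and with $|y_i|$ replaced in $\nu_c$ by $\max\{y_i,0\}$ for $i\in I\setminus I_0$. This $\nu_c$ is sublinear. Let $\hat c>0$ be the least of $\bar c$ and the numbers $\bar\lambda_i$, $i\in I\setminus I_0$. Then (3.4) holds with $\hat c$ in place of $\bar c$ and with $\kappa=\hat c/(2\bar C)$. The proofs of (3.5) and (3.6) are unchanged.

The proofs of Proposition 3.1 and Lemma 3.4 use only Lemmas 3.2 and 3.3, the linearized constraints, and the identity $\langle H\bar\xi,\bar\xi\rangle=0$ for null directions. They therefore apply, with $\hat c$ in the definition of $\bar\rho$. ∎

## 4 Examples

Both examples use $p=2$ and the smallest nondecreasing penalty parameters allowed by (2.5):

$$c_k=\max\{c_{k-1},\ \|\lambda^k+\eta^k\|_\infty+\bar c\},\qquad c_{-1}=0.\tag{4.1}$$

The first shows that the bound $\bar\rho$ cannot be increased in general, and that for higher order a single $\rho$ need not serve for almost every direction.

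**Example 4.1** Let $f(x)=x_1^4+x_2^4$ and $h(x)=(x_1x_2,\,x_3)$ on $\mathbb R^3$, with $\bar u=0$. Then $Q=\{\xi\mid\xi_3=0\}$, so the order is 2, and $N=\{(\xi,\eta)\mid\xi_3=\eta_2=0\}$. One finds that $\det\mathcal B(v)=2\xi_1\xi_2\eta_1$, and that $\pi(v)$ is the orthogonal projection of $v$ onto $N$. Theorem 3.1(b) applies whenever $\xi_1\xi_2\xi_3\eta_1\ne0$, with

$$\bar\rho(\pi(v))=\frac{4\bar c\,|\xi_1\xi_2|}{\xi_1^2+\xi_2^2}.$$

Start from $u^0=tv$ with small $t>0$. The first step is full, by the proof of Lemma 3.4, and it satisfies the linear constraint exactly. By (3.2), $x^1=\frac t2(\xi_1,\xi_2,0)+O(t^2)$ and $\xi^1=-x^1/2+O(t^2)$. Since $c_1\to\bar c$, we get

$$\varphi_{c_1}'(x^1;\xi^1)/\|\xi^1\|^2\to-\bar\rho(\pi(v))\quad\text{as }t\to0.$$

So the run fails for small $t$ if $\rho>\bar\rho(\pi(v))$. For every fixed $\rho>0$, this happens on a nonempty open cone of directions.

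The second example shows that the assumption $\dim Q=1$ cannot be removed from Theorem 3.1(c). The iterates stall near a singular surface, much as in Powell's example for the damped Newton method [11].

**Example 4.2** Let

$$f(x)=x_3^2,\qquad h(x)=\big(10(x_1^2+x_2^2-x_3^2),\ x_2^2\big),\qquad\bar u=0,\qquad\bar c=1.$$

Then $\bar x=0$ is the unique global minimizer, $A=0$, $H$ is positive semidefinite, and $Q=\{\xi\mid\xi_3=0\}$.

For a direction $e$ with primal part $x$, the symmetric matrix $\mathcal B(e)$ consists of $2\times2$ blocks. Its dual diagonal block is zero, and its off-diagonal block $B[x,\cdot]|_Q$ has determinant $40x_1x_2$. So $e$ is regular if and only if $x_1x_2\ne0$, and (A2) holds. By (3.9), the rescaled primal step is

$$\xi(x)=\tfrac12\pi_x(e)-x=\Big(-\frac{x_1^2+x_3^2}{2x_1},\ -\frac{x_2}2,\ -x_3\Big).$$

We have $h(x+\alpha\xi)=(1-\alpha)h(x)+\alpha^2h(\xi)$, and both components of $h(\xi(x))$ are positive. So the inequality $h_1(x)>0$ is preserved by every step. Where it holds,

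$$G(e,\alpha,1)=\alpha\big(\alpha M-(1-\sigma)D\big),$$

with

$$D=D(x,1)=2x_3^2+h_1(x)+h_2(x),\qquad M=x_3^2+h_1(\xi(x))+h_2(\xi(x)).$$

As $x\to(0,1,1)$, we have $D\to3$ and $x_1^2M\to5/2$. Put $\alpha^*(x)=(1-\sigma)D/M$, and let $W_r$ be the nonempty open set

$$W_r=\{x\mid\|x-(0,1,1)\|<r,\ x_1>0,\ h_1(x)>0\}.$$

Since $1/4<1-\sigma<1$, we can fix a small $r$ such that for all $x\in W_r$ and all $\alpha\in[\theta\alpha^*(x),\alpha^*(x)]$,

$$\frac\theta4x_1^2\le\alpha\le\frac54x_1^2<1,\qquad\frac45\le x_1^2+x_3^2\le\frac65.$$

Such a step multiplies $x_1$ by a factor in $[1/4,\,1-\theta/10]$. It multiplies $x_2$ by $1-\alpha/2$ and $x_3$ by $1-\alpha$.

Consider any sequence $\hat x^k$ generated by such steps from a point of $W_{r'}$. While it stays in $W_r$, its first coordinate decreases geometrically, and the stepsizes sum to $O(r'^2)$. So for small $r'$ it stays in $W_r$ forever. Then $\|\xi(\hat x^k)\|\to\infty$, while $D(\hat x^k,1)$ remains bounded.

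Now fix $x\in W_{r'}$, any $\eta\in\mathbb R^2$, and any $\rho>0$. Suppose that, for some $t_j\to0+$, the runs from $t_j(x,\eta)$ never fail. Extract subsequences iteration by iteration, as in the proof of Proposition 3.2. By (4.1), $c_k\to1$ as $j\to\infty$ for each fixed $k$. By (3.10), for large $j$ a trial stepsize below $\alpha^*(\hat x^k)$ is accepted, and one above it is rejected. Hence the limiting stepsize lies in $[\theta\alpha^*(\hat x^k),\alpha^*(\hat x^k)]$, and $\{\hat x^k\}$ is a sequence of the kind just described. Passing to the limit in (2.6) gives $D(\hat x^k,1)\ge\rho\|\xi(\hat x^k)\|^2$ for every $k$, which is impossible.

Thus there is an open cone of directions, independent of $\rho$, along each of which the algorithm fails from all sufficiently close starting points.

## 5 Concluding remarks

When the constraint Jacobian is rank-deficient but nonzero, the 2-regularity assumption that governs the pure Newton method also suffices for SQP with the $l_1$ linesearch. For $\sigma<3/4$, almost every direction is admissible, with no condition on the order of criticality or the corank, and with the usual penalty rule. Example 4.1 and Theorem 3.1(d) suggest using an exponent $p>2$ in the descent test, since this removes the dependence of $\rho$ on the direction.

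When the Jacobian vanishes, condition (3.11) settles the case of order 1 for $\theta\le2(1-\sigma)$, and Example 4.2 rules out the same conclusion for arbitrary order.

Several questions remain open. We do not know whether the restriction $\theta\le2(1-\sigma)$ is needed. We have not determined what happens for a single constraint with vanishing gradient and a multiplier of higher order. Corollary 3.1 does not cover inequality constraints without strict complementarity.
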